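# Device-to-Device Secure Coded Caching: Exact End Points and a Gap Approaching Two for Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers device-to-device (D2D) coded caching with $N\ge2$ files and $K\ge2$ users, where no user may learn anything about the files it did not request. A centralized scheme is given that attains every corner rate of the Zewail–Yener scheme with strictly less memory. Lower bounds are then derived for arbitrary codes by accounting for the memory that a user spends on transmitting. The least memory that supports the minimum sum rate $K/(K-1)$ is shown to be exactly $(N-1)(K-1)+1/(K-1)$. For $K\ge3$ and $N\ge(K-2)^3+3$, the least memory at which the system can operate is exactly $2+(N-1)/(K-1)$, and the optimal sum rate there is $K$. If the delivery must also be secure against an eavesdropper, the latter two conclusions hold whenever $N>(K-1)(1+\ln(K-1))$. Over the memory range of the scheme, its rate is within a factor $2+(K+2)/(N-2)$ of the optimum for $N\ge K+4$, and within a factor $12$ for all $N$ and $K$.

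**Index Terms.** Device-to-device communications, coded caching, secure caching, secure delivery, secret sharing, converse bounds.

## I. Introduction

Caching moves traffic away from congested hours by storing content near the users. Maddah-Ali and Niesen [1] showed that well-designed caches also let one coded transmission serve several requests. Ji, Caire and Molisch [2] obtained this gain in D2D networks, where the users serve one another after the server has filled their caches.

Two confidentiality requirements have been studied for such systems. *Secure delivery* [3] hides the library from an outsider who hears the transmissions. *Secure caching* [4] hides from each user all files other than its request.

Zewail and Yener [5] introduced secure caching in D2D networks. Their centralized scheme meets both requirements and achieves

$$
M=\frac{Nt}{K-t}+1+\frac1t,\qquad R_T=\frac Kt,\qquad t=1,\dots,K-1 .
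$$

Without secure delivery, they reach the minimum rate $K/(K-1)$ at $M=N(K-1)$. They also show that their scheme is within a constant factor of the optimum for $M\ge2+N/(K-1)$. Fang, Liu and Kang [6] recently extended the problem to cyclic networks and proved a factor of $15$ for $N\ge K$. Under full connectivity, their achievable points are those of [5]. To our knowledge, these are the best results for the D2D problem. They do not identify the least feasible memory, or the least memory that supports the minimum rate.

More is known when a server performs the delivery. Both end points of that trade-off are found in [7], and the three-user case is solved in [9]. Reference [8] adds demand privacy and saves memory by secret sharing the differences between files.

In this paper, we improve both the scheme and the optimality guarantee of [5].

- We achieve the rate $K/t$ with memory $\frac{(N-1)t}{K-t}+1+\frac1t$. At $t=K-1$, one more file of memory is saved if secure delivery is not required (Theorems 1 and 2).
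- We determine the least feasible memory, and the optimal rate there, for $K\ge3$ and $N\ge(K-2)^3+3$. With secure delivery, $N>(K-1)\sum_{i<K}1/i$ suffices (Theorem 5).
- We determine the least memory for the minimum rate for all $N,K\ge2$, with and without secure delivery (Theorem 6).
- Over the memory range of our scheme, which contains the range covered in [5], we bound the gap by $2+\frac{K+2}{N-2}\le3$ for $N\ge K+4$, and by $12$ in general (Theorem 7).

The general scheme combines the multicast pattern of [2], [5] with the difference sharing and cached corrections of [8]; see also [7]. The main contribution is the converse, which places no restriction on the code. It shows that a cache pays separately for decoding, for transmitting, and for holding the library. The second of these costs has no counterpart in server-based systems.

Section II gives the model and Section III the scheme. Section IV derives the lower bounds, which Section V turns into optimality results. Sections VI and VII contain numerical values and conclusions. We write $[L]=\{1,\dots,L\}$ and $h=K-1$.

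## II. System Model

We use the model of [5]. A server holds $N\ge2$ independent files $W=(W_1,\dots,W_N)$, each uniform on $F$ bits. There are $K\ge2$ users.

### A. Cache Placement Phase

**Definition 1.** Before the demands are known, user $k$ privately receives a cache $Z_k$ of at most $MF$ bits. The caches $Z=(Z_1,\dots,Z_K)$ are functions of $W$ and of independent randomness at the server.

### B. Delivery Phase

**Definition 2.** Given the public demand vector $\mathbf d\in[N]^K$, user $k$ broadcasts a function $X_{k,\mathbf d}$ of $Z_k$, of at most $R_kF$ bits. It then estimates $W_{d_k}$ from $Z_k$ and $X_{\mathbf d}=(X_{1,\mathbf d},\dots,X_{K,\mathbf d})$. The sum rate is $R_T=\sum_kR_k$.

### C. System Requirements

**Definition 3.** A pair $(M,R_T)$ is *achievable* if there is a sequence of codes with $F\to\infty$, whose memory and sum rate are asymptotically at most $M$ and $R_T$, such that for all $k$ and $\mathbf d$ the error probability vanishes and

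$$
I\big(W_{[N]\setminus\{d_k\}};Z_k,X_{\mathbf d}\big)\to0. \tag{1}
$$

It is *achievable with secure delivery* if, in addition, for all $\mathbf d$,

$$
I(W;X_{\mathbf d})\to0. \tag{2}
$$

Let $R_T^*(M)$ be the infimum of the achievable rates at memory $M$. Let $M_{\min}$ be the infimum of the memories at which some rate is achievable. Every achievable rate is at least $K/(K-1)$, and $M_{\rm sat}$ denotes the infimum of the memories at which this rate is achievable. With secure delivery, we write $\tilde R_T^*$, $\tilde M_{\min}$ and $\tilde M_{\rm sat}$.

## III. Centralized Coded Caching Scheme

Fix $t\in[K-1]$ and let $\ell=t\binom{K-1}{t}$. Each file is viewed as a vector in $\mathbb F^\ell$, where $\mathbb F$ is a binary extension field with at least $t\binom Kt$ elements.

### A. Cache Placement Phase

A *position* is a pair $(i,\mathcal T)$ with $i\in\mathcal T\subseteq[K]$ and $|\mathcal T|=t$. User $k$ *holds* the position if $k\in\mathcal T$, and *misses* it otherwise. Each user misses exactly $\ell$ positions.

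Assign a public vector $g^i_{\mathcal T}\in\mathbb F^\ell$ to every position, so that the vectors missed by any one user form a basis. The columns of a Vandermonde matrix have this property.

Independently for each $n<N$, the server draws shares $S^i_{n,\mathcal T}\in\mathbb F$ uniformly among the solutions of

$$
\sum_{(i,\mathcal T)}g^i_{\mathcal T}S^i_{n,\mathcal T}=W_n-W_N. \tag{3}
$$

We set $S^i_{N,\mathcal T}=0$, so that (3) also holds for $n=N$. The server further draws an independent uniform key $Q^i_{\mathcal S}\in\mathbb F$ for each $i\in\mathcal S\subseteq[K]$ with $|\mathcal S|=t+1$. User $k$ stores:

1. the shares $S^i_{n,\mathcal T}$ with $n<N$ and $k\in\mathcal T$;
2. its own keys $Q^k_{\mathcal S}$;
3. the correction vector

$$
Y_k=W_N-\sum_{(i,\mathcal T):\,k\notin\mathcal T}g^i_{\mathcal T}\,Q^i_{\mathcal T\cup\{k\}}. \tag{4}
$$

### B. Coded Delivery Phase

For every set $\mathcal S\ni i$ of size $t+1$, user $i$ sends

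$$
X^i_{\mathcal S}=Q^i_{\mathcal S}+\sum_{l\in\mathcal S\setminus\{i\}}S^i_{d_l,\mathcal S\setminus\{l\}}. \tag{5}
$$

All terms of this sum are in its cache.

Suppose user $k$ misses $(i,\mathcal T)$. It knows every share in $X^i_{\mathcal T\cup\{k\}}$ with $l\ne k$. Removing these shares leaves $\hat X^i_{\mathcal T}=Q^i_{\mathcal T\cup\{k\}}+S^i_{d_k,\mathcal T}$. By (3) and (4), the user decodes

$$
W_{d_k}=Y_k+\sum_{(i,\mathcal T):\,k\notin\mathcal T}g^i_{\mathcal T}\hat X^i_{\mathcal T}+\sum_{(i,\mathcal T):\,k\in\mathcal T}g^i_{\mathcal T}S^i_{d_k,\mathcal T}. \tag{6}
$$

### C. Secrecy Analysis

Let $A_k$ denote the shares cached by user $k$. The vectors that this user misses form a basis, so each value of $A_k$ extends to exactly one solution of (3). Hence $A_k$ is uniform given $W$. Each signal in (5) has its own key, so $(A_k,X_{\mathbf d})$ is also uniform given $W$. This proves (2).

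By (5), the pair $(A_k,X_{\mathbf d})$ determines the keys of user $k$. By (6), it determines $Y_k$ once $W_{d_k}$ is given. Thus $(Z_k,X_{\mathbf d})$ is a function of $(A_k,X_{\mathbf d},W_{d_k})$, which is independent of the other files. This proves (1).

### D. Rate Calculation

A cache contains $(N-1)t\binom{K-1}{t-1}+\binom{K-1}{t}+\ell$ symbols, and each user sends $\binom{K-1}{t}$ symbols. Dividing by $\ell$ gives the following result.

**Theorem 1.** *For $N,K\ge2$ and $t\in[K-1]$, the rate $K/t$ is achievable with secure delivery at the memory*

$$
M_t=\frac{(N-1)t}{K-t}+1+\frac1t. \tag{7}
$$

*Convex combinations of these points are achievable by memory sharing.*

The differences

$$
M_{t+1}-M_t=\frac{(N-1)K}{(K-t)(K-t-1)}-\frac1{t(t+1)} \tag{8}
$$

increase with $t$. Let $t_0$ be the largest minimizer of $M_t$; for $N\ge K$ we have $t_0=1$. For $M\ge M_{t_0}$, let $R_T^C(M)$ interpolate linearly between the points $(M_t,K/t)$ with $t\ge t_0$, and equal $K/(K-1)$ beyond $M_{K-1}$. Then $R_T^*\le\tilde R_T^*\le R_T^C$.

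### E. Secure Caching without Secure Delivery

Let $t=K-1$. Then $\ell=K-1$, and user $i$ has a single key $Q^i$. Let $v_1,\dots,v_{K-1}$ be the unit vectors and let $v_K$ be their sum. Any $K-1$ of these form a basis, so we may take $g^i_{\mathcal T}=v_i$.

Now draw the keys, independently of the shares given $W$, uniformly among the solutions of $\sum_iv_iQ^i=W_N$. Then (4) becomes $Y_k=v_kQ^k$, so the correction need not be stored. Decoding is unchanged.

The cache $(A_k,Q^k)$ is uniform given $W$, and it determines the signal of user $k$. Since $(v_i)_{i\ne k}$ is a basis, (6) determines the other $K-1$ signals from the cache and $W_{d_k}$. Hence (1) holds.

**Theorem 2.** *For $N,K\ge2$, the pair $\big((N-1)(K-1)+\frac1{K-1},\ \frac K{K-1}\big)$ is achievable.*

## IV. Lower Bounds

### A. Preliminaries

Fix an achievable pair $(M,R_T)$. Put $\sigma=1$ if secure delivery is required, and $\sigma=2$ otherwise.

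Divide all joint entropies of the finitely many variables $W_n$, $Z_k$, $X_{k,\mathbf d}$ by $F$, and pass to a convergent subsequence. As in [12], average the limit over all relabelings of users and files. From now on, $H$ denotes the resulting set function. It is invariant under relabeling and satisfies all Shannon inequalities, which are the only ones we use.

For this function, secrecy holds exactly, and so does decoding, by Fano's inequality. Moreover, $H(W_n)=1$, $H(Z_k)\le M$ and $H(X_{k,\mathbf d})\le R_T/K$.

Decoding and secrecy make $(Z_k,X_{\mathbf d},W_{d_k})$ independent of the files other than $W_{d_k}$. Hence $I(W;Z_k)=I(W_{d_k};Z_k)$. This is zero, by secrecy for a different request of user $k$. Likewise, $I(W;X_{\mathbf d})=I(W_{d_k};X_{\mathbf d})$, which is zero if another user requests a different file.

Call $\mathbf d$ *hidden* if $I(W;X_{\mathbf d})=0$. Every nonconstant demand is hidden, and with secure delivery every demand is hidden. The chain rule now gives

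$$
H(X_{\mathbf d}|Z_k)=1+H(X_{\mathbf d}|Z_k,W_{d_k})=1+H(X_{\mathbf d}|Z_k,W). \tag{9}
$$

The left side is at most $hR_T/K$, so $R_T\ge K/h$. For hidden $\mathbf d$,

$$
H(Z_k|X_{\mathbf d},W_{d_k})=H(Z_k|X_{\mathbf d})-1\le H(Z_k)-1-H(X_{k,\mathbf d}), \tag{10}
$$

because $X_{k,\mathbf d}$ is a function of $Z_k$.

Let $\kappa=H(Z|Z_1,W)$. Since $Z$ determines $X_{\mathbf d}$, (9) gives, for every $\mathbf d$,

$$
H(Z|Z_1,X_{\mathbf d},W)=\kappa+1-H(X_{\mathbf d}|Z_1)\ge0. \tag{11}
$$

Finally, let $f(s,j)=H(W_{[j]}|Z_{[s]})$. By symmetry and submodularity, $f(s,j)$ is concave in $j$. Also $f(s,0)=f(K,j)=0$.

### B. The Memory Spent on Transmitting

**Lemma 1.** *Let $d_1=1$, $U=(Z_1,X_{\mathbf d},W_{[\sigma]})$ and*

$$
\Gamma_{\mathbf d}=\sum_{k=2}^KH(Z_k|U)-H(Z|U,W).
$$

*Then, for $s\in[K]$,*

$$
f(s,N)-f(s,\sigma)\ge N-\sigma-\frac{s-1}{h}\,\Gamma_{\mathbf d}. \tag{12}
$$

*In particular, $\Gamma_{\mathbf d}\ge N-\sigma$.*

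*Proof.* Secrecy at user 1 gives $H(W|U)=N-\sigma$. Let $\mathcal A\subseteq\{2,\dots,K\}$ have size $s-1$. By symmetry, the left side of (12) equals $H(W|Z_1,Z_{\mathcal A},W_{[\sigma]})$, which is at least

$$
H(W|U,Z_{\mathcal A})\ge N-\sigma-\sum_{k\in\mathcal A}H(Z_k|U)+H(Z_{\mathcal A}|U,W).
$$

Average over $\mathcal A$. By Han's inequality [13], the average of the last term is at least $\frac{s-1}{h}H(Z|U,W)$. This proves (12). The final claim is the case $s=K$. ∎

Apply the lemma to $\mathbf d^\circ=(1,\sigma,\dots,\sigma)$, which is hidden. By (10), $H(Z_k|U)\le M-1-H(X_{k,\mathbf d^\circ})$ for $k\ge2$. By (11), $H(Z|U,W)\ge\kappa+1-\sum_{k\ge2}H(X_{k,\mathbf d^\circ})$. The signal entropies cancel in $\Gamma_{\mathbf d^\circ}$. Using (11) again, now for an arbitrary demand $\mathbf d$, we obtain

$$
N-\sigma\le\Gamma_{\mathbf d^\circ}\le h(M-1)-\kappa-1\le h(M-1)-H(X_{\mathbf d}|Z_1). \tag{13}
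$$

Deducting one unit per cache through repeated requests is a step used in [8], [9]. The last term of (13) is specific to D2D delivery. It lets us deduct the load of the most expensive demand as well.

### C. Distinct Demands

Assume $N\ge K$ and $N>\sigma$. Let $X=(X_1,\dots,X_K)$ be the signals for $\mathbf d=(1,\dots,K)$, and define

$$
r=\frac{H(X|Z_1)}h,\qquad \mu=\frac{M-1-r}{N-\sigma}.
$$

Then $1/h\le r\le R_T/K$, and $\mu\ge1/h$ by (13). Fix $L$ with $K\le L\le N$. By concavity, the slope of $f(j,\cdot)$ between $0$ and $L$ is at least its slope between $\sigma$ and $N$. Hence (12) and (13) give

$$
f(j,L)\ge L\big(1-(j-1)\mu\big). \tag{14}
$$

We now reveal caches and decoded files one at a time, in the spirit of [10], [11]. Here, each revealed cache also reveals a signal.

Let $2\le j\le h$, and let $V$ be either $Z_{[j-1]}$ or $(Z_{[j-1]},W_{[j-1]})$. For $k>j$, exchanging users $j,k$ together with files $j,k$ fixes $\mathbf d$ and $V$. Thus $H(X|V)\le\sum_{k\ge j}H(X_k|V)=(K-j+1)H(X_j|V)$, and so

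$$
H(X|V,Z_j)\le H(X|V)-H(X_j|V)\le\frac{K-j}{K-j+1}H(X|V). \tag{15}
$$

Put $y_0=0$ and $y_j=r-H(X|Z_{[j]},W_{[j]})/(K-j)$ for $j\in[h]$. Iterating (15) with the first choice of $V$ gives $H(X|Z_{[j]})\le(K-j)r$. Since $(X,Z_{[j]})$ determines $W_{[j]}$,

$$
f(j,j)\le(K-j)y_j .
$$

The second choice of $V$ gives

$$
f(j,j)-f(j,j-1)\le(K-j)(y_j-y_{j-1}),
$$

which for $j=1$ is the previous inequality. By concavity, $f(j,L)\le f(j,j)+(L-j)\big(f(j,j)-f(j,j-1)\big)$. Combining these bounds with (14),

$$
\frac{y_j}{L-j}-\frac{y_{j-1}}{L-j+1}\ge\frac{L\,(1-(j-1)\mu)}{(K-j)(L-j)(L-j+1)} .
$$

Summing over $j\le s$ and using $y_s\le r$ proves the following bound.

**Theorem 3.** *Let $N\ge K$ and $N>\sigma$, where $\sigma=1$ with secure delivery and $\sigma=2$ without it. If $(M,R_T)$ is achievable, there exist $r\in[1/h,R_T/K]$ and $\mu\ge1/h$ such that*

$$
M=1+r+(N-\sigma)\mu \tag{16}
$$

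*and, for all $s\in[h]$ and all integers $K\le L\le N$,*

$$
r\ge\sum_{j=1}^s\frac{L(L-s)}{(L-j)(L-j+1)}\cdot\frac{1-(j-1)\mu}{K-j}. \tag{17}
$$

### D. An Arbitrary Number of Files

For small libraries, we adapt the grouping argument of [8, Theorem 2]. That theorem assumes secure delivery, which we avoid here.

Take $\sigma=2$. Let $m=N-1$, $\beta=M-1$ and $\nu=\max_{\mathbf d}H(X_{\mathbf d}|Z_1)$, so that $1\le\nu\le R_T$. By (13), $h\beta\ge m$. Hence $\theta=m/\beta$ lies in $(0,h]$. We claim that

$$
\nu\ge1+a-a^2/\theta\qquad\text{for integers }1\le a\le h/2. \tag{18}
$$

If $\mathbf d$ is nonconstant and its first $c+1$ entries equal 1, then (10) and secrecy at user 1 give

$$
H(Z_{[c+1]}|Z_1,X_{\mathbf d})\le c\beta,\qquad H(W|Z_{[c+1]},X_{\mathbf d})\ge m-c\beta. \tag{19}
$$

Such a demand exists for $c=a$, because $a+1<K$.

*Case $a\le m$.* By (19), $f(a+1,N)-f(a+1,1)\ge m-a\beta$. Apply (9) to a demand with $d_k=k$ for $k\le a+1$. Decoding and concavity give

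$$
\nu-1\ge f(a+1,a+1)-f(a+1,1)\ge\frac am(m-a\beta),
$$

which is (18).

*Case $a>m$.* The function $\eta(c)=H(Z_{[c+1]}|Z_1,W_1)$ is concave. By (9) and (19), $\nu-1\ge\eta(a)-a\beta$.

For an integer $b\ge0$ with $(b+1)m\le h$, let the first $bm+1$ users request $W_1$ and the next $m$ users request $W_2,\dots,W_N$. Together these users decode $W$, so

$$
\eta((b+1)m)-\eta(bm)\ge H(W|Z_{[bm+1]},X_{\mathbf d})\ge m-bm\beta .
$$

Therefore $\eta(bm)-bm\beta\ge m\big(b-\beta\binom{b+1}2\big)$ whenever $bm\le h$. Now let $x=a/m$ and $b=\lfloor x\rfloor\ge1$. Since $(b+1)m\le2a\le h$, concavity gives

$$
\eta(a)-a\beta\ge m\Big(x-\beta\Big[\tbinom{b+1}2+(x-b)(b+1)\Big]\Big).
$$

The bracket is at most $b^2+2b(x-b)\le x^2$, which proves (18).

For $\theta>1$, choose $a=\lceil(\theta-1)/2\rceil$. Then $1\le a\le h/2$ and $|a-\theta/2|\le1/2$, so $\nu\ge1+\theta/4-1/(4\theta)\ge(3+\theta)/4$. For $\theta\le1$, the same conclusion follows from $\nu\ge1$.

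**Theorem 4.** *For $N,K\ge2$, every achievable pair satisfies $M\ge1+\frac{N-1}{K-1}$ and*

$$
R_T\ge\frac14\Big(3+\frac{N-1}{M-1}\Big).
$$

## V. Optimality Results

### A. The Least Feasible Memory

Let $\Lambda=h\sum_{i=1}^h1/i$, so that $h\le\Lambda\le h(1+\ln h)$. Suppose $N>\Lambda+\sigma-1$, and apply Theorem 3 with $s=h$ and $L=N$.

The weights $\omega_j=\frac{N(N-h)}{(N-j)(N-j+1)}$ sum to $h$, and each is at most $N/(N-h+1)$. With $\varepsilon=\mu-1/h\ge0$, we have

$$
\frac{1-(j-1)\mu}{K-j}=\frac1h-\varepsilon\,\frac{j-1}{K-j}.
$$

Hence (17) reads $r\ge1-\varepsilon\Omega$, where

$$
\Omega=\sum_{j=1}^h\omega_j\frac{j-1}{K-j}\le\frac{N(\Lambda-h)}{N-h+1}<N\Big(1-\frac{\sigma}{N-h+1}\Big)\le N-\sigma .
$$

Substituting in (16),

$$
M\ge2+\frac{N-\sigma}{h}+\varepsilon\,(N-\sigma-\Omega).
$$

Thus $M\ge2+(N-\sigma)/h$. Equality forces $\varepsilon=0$, and then $R_T\ge Kr\ge K$. Together with Theorem 1, this proves parts (a) and (b) below. Part (c) is proved in Appendix A.

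**Theorem 5.** *Let $M_1=2+\frac{N-1}{K-1}$.*

*(a) If $N>\Lambda$, then $\tilde M_{\min}=M_1$ and $\tilde R_T^*(M_1)=K$.*

*(b) If $N>\Lambda+1$, then $M_1-\frac1{K-1}\le M_{\min}\le M_1$.*

*(c) If $K\ge3$ and $N\ge(K-2)^3+3$, then $M_{\min}=M_1$ and $R_T^*(M_1)=K$.*

**Remark 1.** Part (c) fails for $K=2$, where Theorem 2 operates at $M=N=M_1-1$.

### B. The Least Memory for the Minimum Rate

The following argument parallels the unit-rate converses of [7], [8]. Let $R_T=K/h$. For all $k$ and $\mathbf d$,

$$
1\le H(X_{\mathbf d}|Z_k)\le\sum_{j\ne k}H(X_{j,\mathbf d})\le1 .
$$

Hence every signal has entropy $1/h$, and by (9), $(Z_k,W_{d_k})$ determines $X_{\mathbf d}$. Moreover, $H(X_{\mathbf d})\ge H(X_{1,\mathbf d})+H(X_{\mathbf d}|Z_1)=1+1/h$.

Let $X^0=X_{(1,\dots,1)}$. Let $B_j$ collect all $X_{\mathbf d}$ with $d_k=1$ for every $k\ne j$, and put $V_j=(W_1,X^0,B_1,\dots,B_{j-1})$. User $j$ requests $W_1$ in every delivery in $V_j$, so $(Z_j,W_1)$ determines $V_j$. Also, $(Z_j,B_j)$ determines $W$. Therefore

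$$
H(B_j|V_j)\ge H(B_j|Z_j,W_1)\ge H(W|Z_j,W_1)=N-1 .
$$

Summing over $j\in[h]$,

$$
M\ge H(V_K|W_1)\ge H(X^0|W_1)+h(N-1).
$$

The term $H(X^0|W_1)$ is at least $1/h$ in general, and at least $1+1/h$ with secure delivery. Theorems 2 and 1, respectively, meet these bounds.

**Theorem 6.** *For all $N,K\ge2$,*

$$
M_{\rm sat}=(N-1)(K-1)+\frac1{K-1},\qquad \tilde M_{\rm sat}=M_{\rm sat}+1 .
$$

**Remark 2.** At the minimum rate, secure delivery costs exactly one file of memory. At the minimum memory, under the conditions of Theorem 5(c), it costs nothing.

### C. The Multiplicative Gap

**Theorem 7.** *For all $N,K\ge2$ and $M\ge M_{t_0}$, we have $R_T^C(M)\le12\,R_T^*(M)$. If moreover $N\ge K+4$, then*

$$
1\le\frac{R_T^C(M)}{R_T^*(M)}\le2+\frac{K+2}{N-2}\le3 .
$$

*Proof.* See Appendix B. ∎

The same bounds hold with $\tilde R_T^*$ in place of $R_T^*$. Under the conditions of Theorem 5(a) or 5(c), the range $M\ge M_{t_0}$ is the whole feasible range of the corresponding problem.

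## VI. Numerical Results

The table evaluates the results for three systems that satisfy the conditions of Theorem 5(c) and have $N\ge K+4$. The gap bounds are rounded up.

| $(N,K)$ | Least memory in [5] | $M_{\min}$ | Memory for rate $\frac K{K-1}$ in [5] | $M_{\rm sat}$ | Gap at most |
|---|---|---|---|---|---|
| $(12,4)$ | 6 | 5.67 | 36 | 33.33 | 2.60 |
| $(100,6)$ | 22 | 21.8 | 500 | 495.2 | 2.09 |
| $(1000,10)$ | 113.11 | 113 | 9000 | 8991.11 | 2.02 |

The savings over [5] do not grow with $N$. Theorems 5 and 6 show that no code can save more at either end point.

## VII. Conclusions

We have given a secure D2D caching scheme that needs less memory than that of [5] at every corner rate, together with lower bounds that charge each cache for its own transmissions. The bounds meet at the minimum-rate end point for all $N,K\ge2$, and at the minimum-memory end point under the conditions of Theorem 5(a) and 5(c). Between the end points, the bound on the gap tends to two as $N/K$ grows. The exact trade-off in the interior remains open, as does the exact least memory for smaller libraries.

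## Appendix A: Proof of Theorem 5(c)

Take $\sigma=2$. The assumptions give $h\ge2$ and $N>K$. Define

$$
q=I(Z_1;Z_2),\quad \tau=q+\kappa,\quad p_j=f(h,j),\quad \xi=f(2,1)-\frac{h-1}h,
$$

and let $\Delta=h(M-M_1)=hM-N-2h+1$. We use two nonconstant demands. Write $X'$ for the signals under $\mathbf d'=(1,\dots,1,2)$, and $X^*$ for those under $(1,1,2,\dots,h)$.

By Lemma 1, $\Gamma_{\mathbf d'}=(N-2)(1+\delta)$ for some $\delta\ge0$. Put $\pi=(1-(h-1)\delta)/h$. With $s=h$, (12) gives $p_N-p_2\ge(N-2)\pi$. By concavity,

$$
p_j-p_i\ge(j-i)\pi\qquad\text{for }0\le i\le2,\ i\le j\le N. \tag{20}
$$

*Step 1: the total cache entropy.* Since $Z$ determines $W$ and $X'$,

$$
N+\kappa=H(Z|Z_1)=H(Z_K|Z_1)+H(X'|Z_1,Z_K)+H(Z|Z_1,Z_K,X').
$$

The first term is at most $M-q$, and the second is at most $\sum_{k=2}^hH(X'_k)$. User $K$ decodes $W_2$, which is independent of $(Z_1,X')$. So the third term is at most

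$$
\begin{aligned}
H(Z_{[h]}|Z_1,X',W_2)&=H(Z_{[h]}|Z_1,X')-1+H(W_2|Z_{[h]},X')\\
&\le\sum_{k=2}^h\big(M-1-H(X'_k)\big)-1+p_2-p_1 .
\end{aligned}
$$

Here we used (10) and the fact that $(Z_1,X')$ determines $W_1$. Adding the three bounds,

$$
\Delta\ge\tau-(h-1)-(p_2-p_1). \tag{21}
$$

*Step 2: a lower bound on $\tau$.* Expand $H(Z_2,X^*|Z_1)$ in both orders, and use (10) and (11):

$$
H(Z_2)-q+H(X^*|Z_1,Z_2)\le(\kappa+1)+H(Z_2)-1-H(X_2^*).
$$

Thus $\tau\ge H(X_2^*)+H(X^*|Z_1,Z_2)$.

Let $Z_{-k}$ denote all caches except $Z_k$. The users other than user 2 request $h$ distinct files, so $H(X_2^*)\ge H(X^*|Z_{-2})\ge p_h$. For $k\ge3$, the users other than user $k$ request $h-1$ distinct files, one of which is $W_1$. Hence

$$
H(X^*|Z_1,Z_2)\ge f(2,1)+\sum_{k=3}^KH(X_k^*|Z_{-k},W_1)\ge f(2,1)+(h-1)(p_{h-1}-p_1).
$$

By (20),

$$
\tau\ge\frac{h-1}h+\xi+p_h+(h-1)(h-2)\pi. \tag{22}
$$

Insert (22) in (21). Since $(p_h-p_2)+p_1\ge(h-1)\pi$ by (20), we obtain

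$$
\xi\le\Delta+\frac{(h-1)^3}h\,\delta. \tag{23}
$$

*Step 3: an upper bound on $\delta$.* Let $U=(Z_1,X',W_1,W_2)$. For $2\le k\le h$,

$$
H(Z_k|U)=H(Z_k|Z_1,X')-1+H(W_2|Z_1,Z_k,X')\le M-2-H(X'_k)+f(2,1).
$$

For the last user,

$$
H(Z_K|U)=H(Z_K|Z_1,X')-1\le M-1-q-H(X'_K|Z_1).
$$

Add these bounds and subtract $H(Z|U,W)=\kappa+1-H(X'|Z_1)$. By subadditivity of $H(X'|Z_1)$,

$$
(N-2)(1+\delta)\le h(M-1)-\tau-1-(h-1)\big(1-f(2,1)\big).
$$

Using (22) and $p_h\ge h\pi$, this becomes

$$
(N-2)\delta\le\Delta+(h-2)\xi+\frac{(h-1)(h^2-2h+2)}h\,\delta. \tag{24}
$$

*Step 4: conclusion.* Substituting (23) in (24) gives

$$
(h-1)\Delta\ge\big[N-2-(h-1)(h^2-3h+3)\big]\,\delta .
$$

For $h\ge2$ we have $h^2-3h+3\le(h-1)^2$, so the bracket is at least 1. Hence $\Delta\ge0$, that is, $M\ge M_1$. If $M=M_1$, then $\delta=0$, and $R_T/K\ge H(X_2^*)\ge p_h\ge1$. Theorem 1 with $t=1$ attains the pair $(M_1,K)$. ∎

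## Appendix B: Proof of Theorem 7

Let $\rho=R_T^C(M)$. For $M\ge M_{K-1}$, the rate $\rho=K/h$ is optimal. Otherwise $M_t\le M<M_{t+1}$ for some $t_0\le t\le K-2$. Put

$$
\Pi=(K-t)(K-t-1),\qquad B=K^2-\Pi=K(2t+1)-t(t+1).
$$

On this segment,

$$
M=1+\frac\rho K+(N-1)\bar\mu,\qquad \bar\mu=\frac{B-t(t+1)\rho}{\Pi}, \tag{25}
$$

as one checks at its two ends.

### A. The Factor 12

Since $t\ge t_0$, (8) gives $\frac1{K(N-1)}\le\frac{t(t+1)}\Pi$. With $\theta=\frac{N-1}{M-1}$, (25) then yields $1/\theta\le B/\Pi$.

If $\rho>3$, then $K>3t$. In this case $B\le3Kt$ and $\Pi\ge(K-t)(K-2t)\ge K(K-3t)$, so $3\theta\ge K/t-3\ge\rho-3$. Thus $\rho\le3+3\theta$ in all cases, and Theorem 4 gives $\rho\le12R_T^*$.

### B. The Case $N\ge K+4$

Let $n=N-2$ and $\gamma=2+(K+2)/n\in(2,3]$. Write $u=K/\rho=t+z$ with $0\le z<1$, and put $r_0=1/(\gamma u)<1/2$.

Take any achievable pair $(M,R_T)$, and let $r,\mu$ be given by Theorem 3 with $\sigma=2$. It suffices to show that $r\ge r_0$, since then $R_T\ge Kr_0=\rho/\gamma$. Suppose instead that $1/h\le r<r_0$. Then $2u<h$, so $K\ge2t+2$.

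*Step 1: a closed form of the converse.* For $L=K+1$, the sum in (17) telescopes to

$$
r\ge\frac{s(2K+1-s)-(K+1)s(s-1)\mu}{2K(K-s)} .
$$

With $A=(K+1)\mu+1$, this reads $A\binom s2\ge K(1+r)s-K^2r$ for $s\in[h]$. The linear interpolation of $\binom s2$ between integers is at most $\frac12(s-\frac12)^2$. Hence

$$
\tfrac12A\big(s-\tfrac12\big)^2\ge K(1+r)s-K^2r\qquad\text{for all real }s\in[1,h].
$$

Choose $s=\frac{2Kr}{1+r}-\frac12$, which lies in $[\frac32,h]$. With $D=(2K-1)r-1>0$, we get $A\ge K(1+r)^2/D$. Therefore

$$
(K+1)\mu\ge\frac{K(1+r^2)+1+r}{D}\ge\frac{(K+1)(1+r^2)}D .
$$

By (16),

$$
M\ge\Phi(r):=1+r+\frac{n(1+r^2)}{(2K-1)r-1}.
$$

On $[1/h,1/2]$ we have

$$
\Phi'(x)\le1-\frac{n(1-x^2)}{(2K-1)x^2}\le1-\frac{3n}{2K-1}<0 .
$$

Thus $M>\Phi(r_0)$. The remaining steps show that $\Phi(r_0)\ge M$, a contradiction.

*Step 2: the loss from memory sharing.* Let $w=z(1-z)\le1/4$. From (25),

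$$
(\rho-1)\bar\mu=1+\frac{\rho^2w}{\Pi}=1+\frac w{u^2}+E,\qquad E=\frac{wB}{u^2\Pi}.
$$

We claim that

$$
E\le\frac{1+r_0^2}{2(K-u)-1}. \tag{26}
$$

Since $u=t(1-z)+(t+1)z$, we have $u^2\ge4t(t+1)w$. Also, $K\ge2t+2$ gives

$$
\frac B\Pi=\frac1{K-t}\Big(2t+1+\frac{(t+1)^2}{K-t-1}\Big)\le\frac{3t+2}{K-t}.
$$

For $t\ge2$, it follows that $E\le\frac1{3(K-t)}$, which implies (26). For $t=1$, we have $E\le\frac{3K-2}{8(K-1)(K-2)}$. If $K\ge5$, this is at most $\frac1{2K-3}$. If $K=4$, it equals $\frac5{24}$, while $r_0>\frac13$ makes the right side of (26) larger than $\frac29$. This proves (26).

*Step 3: comparison.* Let $c=n\gamma/2=n+1+K/2$. Since $\rho-1=(K-u)/u$ and $\gamma\ge2$,

$$
\frac{(\rho-1)\,n}{(2K-1)r_0-1}=\frac{2c(K-u)}{2K-1-\gamma u}\ge c\Big(1+\frac1{2(K-u)-1}\Big).
$$

Combining this with (25), (26) and $c\ge n+1$ gives

$$
(\rho-1)\big(\Phi(r_0)-M\big)\ge c(1+r_0^2)-(n+1)\Big(1+\frac w{u^2}\Big)-\Big(1-\frac1\gamma\Big)\frac{K-u}{u^2}.
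$$

Multiply the right side by $u^2$, and use $c\,r_0^2u^2=\frac n{2\gamma}=\frac n4-\frac{K+2}{4\gamma}$. The result is

$$
\Big[\frac{Ku^2}2+n\Big(\frac14-w\Big)-K+\frac{3K}{4\gamma}\Big]+\Big[\Big(1-\frac1\gamma\Big)u-w-\frac1{2\gamma}\Big].
$$

Since $n\ge K$ and $\gamma\le3$, the first bracket is at least $K\big(\frac{u^2-1}2-w\big)$. This is nonnegative because $u^2-1\ge2z\ge2w$. The second bracket is at least $\frac12-\frac14-\frac14=0$. Hence $\Phi(r_0)\ge M$, as required. ∎
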